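\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{A single moment suffices for the inverse star discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Suzuki's theorem on the star
discrepancy of points with bounded independence.  We show that, for even $k$,
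the star discrepancy of $N$ points that are $k$-wise independent and uniform on
$[0,1)^d$ exceeds $\sqrt{k/N}$ with probability at most $4e^{6d-k/2}$.  This
implies Suzuki's theorem with its explicit constants.  For a fixed success
probability, it also lowers the independence order that guarantees discrepancy
$O(\sqrt{d/N})$ from $O(d(1+\log(1+N/d)))$ to $O(d)$, and the number of random
bits in the finite-field construction to $O(d^2\log N)$.  The proof chains with
the same moment at every scale, and an elementary rounding procedure takes the
place of the theory of bracketing numbers.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, $k$-wise independence, chaining, $\delta$-cover, random bits.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 65C05, 65C10.

\section{Introduction}

Let $P=(\boldsymbol{x}_1,\ldots,\boldsymbol{x}_N)$ be a list of points in
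$[0,1)^d$, with repetitions allowed, and let $\lambda$ be Lebesgue measure.  For
Borel sets $A\subseteq[0,1)^d$ write
\[
\Delta(A)=\frac1N\sum_{n=1}^N\ind_A(\boldsymbol{x}_n)-\lambda(A).
\]
The star discrepancy of $P$ is $D_N^*(P)=\sup_B|\Delta(B)|$, where $B$ runs over
the \emph{anchored boxes} $[\bzero,\bz)=\prod_{j=1}^d[0,z_j)$,
$\bz\in[0,1]^d$.  Through the Koksma--Hlawka inequality it controls the error
of quasi-Monte Carlo integration; see \cite{DP10}.

The inverse star discrepancy $n^*(d,\varepsilon)$ is the least $N$ for which
some $P$ has $D_N^*(P)\le\varepsilon$.  Heinrich, Novak, Wasilkowski and
Wo\'zniakowski \cite{HNWW01} proved $n^*(d,\varepsilon)=O(d\varepsilon^{-2})$ by
showing that independent uniform points have discrepancy $O(\sqrt{d/N})$ with
positive probability.  Aistleitner \cite{Ais11} gave a proof with an explicit
constant by dyadic chaining; see also \cite{AH14,Suz26a}.  For independent
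points and $N\ge d$ the order $\sqrt{d/N}$ is sharp \cite{Doe14}.  Lower bounds
for $n^*(d,\varepsilon)$ are given in \cite{Hin04,Dic26}.

Suzuki \cite[Theorem~3.2]{Suz26b} showed that much less than full independence
is needed.  For $u\in(0,1)$ put
\begin{equation}
L=\log\frac1{1-u},\qquad D=d+L+2.
\label{eq:LD}
\end{equation}
Suzuki's theorem says that $k_0$-wise independent uniform points satisfy
$D_N^*\le\frac72\sqrt{D/N}$ with probability at least $u$.  The order $k_0$,
recalled in \eqref{eq:k0}, is $O(d(1+\log(1+N/d)))$ for fixed $u$.  The proof
combines the chaining decomposition of \cite{Suz26a} with Gnewuch's bound on
bracketing numbers \cite{Gne24} and moment forms of the inequalities of
Hoeffding and Bernstein.  Each scale has its own weight and its own moment
order, and the order grows as the scale becomes finer.

Our main result, Theorem~\ref{thm:main}, is that for every even $k$, points that
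are $k$-wise independent and uniform on $[0,1)^d$ satisfy
\[
\Prob\left[D_N^*>\sqrt{k/N}\right]\le4e^{6d-k/2}.
\]
Suzuki's theorem follows by taking $k=2\lceil6d+L+2\rceil$, a number that does
not depend on $N$.

The proof is still a chaining argument, but three observations remove most of
its ingredients.  First, the moment order need not grow.  In passing to the next
scale we multiply the number of sets by at most $36^d$, while Markov's
inequality for the $k$th moment gains a factor $(2/3)^k$.  For $k\ge12d$ the
gain is the larger, and every sum in the proof is a geometric series.  Second,
the chain can be stopped while its links are still in the subgaussian range.
One elementary moment bound then serves at all scales, and no linear Bernstein
terms occur.  Third, small covers of the anchored boxes are obtained by rounding
the products $z_1,\ z_1z_2,\ \ldots,\ z_1\cdots z_d$ one after another, so no
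theorem on bracketing numbers is required.

Several of the ideas are classical.  Computing a $k$th moment as if the summands
were independent is the method of \cite{BR94,SSS95}, and we pass from
exponential moments to $k$th moments much as in \cite[Lemma~2.2]{Suz26b}.
Chaining with a fixed moment goes back to Kolmogorov's continuity criterion and
is closely related to the maximal inequalities of M\'oricz \cite{Mor76}.  It was
applied to random walks with boundedly independent steps in
\cite{BCI17,Bla18,Nar18}.  Covers of anchored boxes were studied in
\cite{DGS05}.  The closest relative of our cover that we know is Thi\'emard's
recursive partition \cite{Thi01}, whose size is bounded by a similar binomial
coefficient in \cite[Theorem~2.9]{Gne24}; binomial counts also appear in
\cite[Section~5]{Suz26a}.  The merit of our cover is its short proof, and we
claim no improvement in size.

Section~\ref{sec:moment} contains the moment bound and Section~\ref{sec:chain}
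the proof of the main result.  Section~\ref{sec:field} records the consequence
for the finite-field construction.

\section{Bounded independence and a single-moment estimate}
\label{sec:moment}

\begin{definition}
A family $\bX_1,\ldots,\bX_N$ is \emph{$k$-wise independent} if
$(\bX_n)_{n\in I}$ is independent whenever $|I|\le k$.  We allow $k>N$, so that
$k$-wise and $\min\{N,k\}$-wise independence mean the same thing.
\end{definition}

In this section and the next, $\Delta$ and $D_N^*$ refer to the random points
$\bX_1,\ldots,\bX_N$.

\begin{lemma}[Moment bound]
\label{lem:moment}
Let $k\ge2$ be even, let $\bX_1,\ldots,\bX_N$ be $k$-wise independent and
uniform on $[0,1)^d$, and put $\eta=\sqrt{k/N}$.  If $\sigma\ge\eta$ and the
Borel set $A$ satisfies $\lambda(A)(1-\lambda(A))\le\sigma^2/4$, then
\[
\E\bigl[\Delta(A)^k\bigr]\le2e^{-k/2}\left(\frac{\sigma\eta}{\sqrt2}\right)^k.
\]
\end{lemma}

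\begin{proof}
Put $Y_n=\ind_A(\bX_n)-\lambda(A)$ and $S=\sum_nY_n=N\Delta(A)$.  Each term in
the expansion of $S^k$ involves at most $k$ points, so we may compute $\E[S^k]$
with independent $Y_n$.  They are centered, are bounded by $1$ in absolute
value, and have variance at most $\sigma^2/4$.

Let $t=\sqrt2\,\eta/\sigma\le\sqrt2$.  Since $e^y\le1+y+y^2$ for $|y|\le3/2$,
\[
\E\bigl[e^{\pm tS}\bigr]\le(1+t^2\sigma^2/4)^N\le e^{N\eta^2/2}=e^{k/2}.
\]
The inequality $y\le e^{y-1}$ at $y=t|S|/k$ gives
$S^k\le(k/(et))^k(e^{tS}+e^{-tS})$.  Hence
$\E[\Delta(A)^k]\le2e^{-k/2}(k/(Nt))^k$, and $k/(Nt)=\sigma\eta/\sqrt2$.
\end{proof}

\section{Chaining with a single moment}
\label{sec:chain}

We begin with the covers.

\begin{lemma}[Successive rounding]
\label{lem:cover}
For every integer $r\ge1$ there is a family $\Gamma(r)$ of at most $(e(r+1))^d$
anchored boxes with the following property.  For each anchored box $B$ there are
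$B^-,B^+\in\Gamma(r)$ such that
\[
B^-\subseteq B\subseteq B^+,\qquad
\lambda(B\setminus B^-)\le1/r,\qquad
\lambda(B^+\setminus B)\le1/r.
\]
\end{lemma}

\begin{proof}
Let $m=dr$.  To each sequence of integers $m=a_0\ge a_1\ge\cdots\ge a_d\ge0$
assign the box $\prod_{j=1}^d[0,a_j/a_{j-1})$, where $0/0$ is read as $0$.  Its
volume is $a_d/m$.  Let $\Gamma(r)$ consist of these boxes.  The number of
sequences is $\binom{m+d}{d}\le(m+d)^d/d!\le(e(r+1))^d$.

The empty box belongs to $\Gamma(r)$, so let $B=[\bzero,\bz)$ with all $z_j>0$.
Starting from $a_0^-=a_0^+=m$, put
\[
a_j^-=\lfloor a_{j-1}^-z_j\rfloor,\qquad
a_j^+=\lceil a_{j-1}^+z_j\rceil.
\]
Both sequences are nonincreasing, every $a_j^+$ is positive, and
$a_j^-/a_{j-1}^-\le z_j\le a_j^+/a_{j-1}^+$.  The associated boxes therefore
satisfy $B^-\subseteq B\subseteq B^+$.  Each step multiplies the previous
rounding error by $z_j\le1$ and adds at most $1$, so
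$|a_j^\pm-mz_1\cdots z_j|\le j$.  For $j=d$ this says
$|\lambda(B^\pm)-\lambda(B)|\le d/m=1/r$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d,N\ge1$ and let $k\ge2$ be even.  If $\bX_1,\ldots,\bX_N$ are $k$-wise
independent and uniform on $[0,1)^d$, then
\[
\Prob\left[D_N^*>\sqrt{k/N}\right]\le4e^{6d-k/2}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\sqrt{k/N}$.  The claim is trivial unless $\eta\le1$ and $k\ge12d$, so
assume both.  Let $J\ge0$ be the largest integer with $6^{-J}\ge\eta$.  For
$0\le h\le J$ put $\Gamma_h=\Gamma(4\cdot36^{h+1})$.  As $145<e^5$, we have
$|\Gamma_h|\le e^{6d}36^{hd}$.

Give each $B\in\Gamma_h$ a \emph{link} $A_h(B)$.  For $h=0$ the link is $B$
itself.  For $h\ge1$ it is $B\setminus B^-$, where $B^-\in\Gamma_{h-1}$ comes
from Lemma~\ref{lem:cover}.  In both cases $A=A_h(B)$ satisfies
$\lambda(A)(1-\lambda(A))\le36^{-h}/4$.  Lemma~\ref{lem:moment} with
$\sigma=6^{-h}\ge\eta$ and Markov's inequality show that
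\begin{equation}
|\Delta(A_h(B))|\le4^{-h}\eta/\sqrt2
\label{eq:link}
\end{equation}
fails with probability at most $2e^{-k/2}(2/3)^{hk}$.  Since $k\ge12d$, we have
$36^d(2/3)^k\le(36\,(2/3)^{12})^d<1/2$.  So the probability that \eqref{eq:link}
fails for some $h\le J$ and some $B\in\Gamma_h$ is at most
\[
2e^{6d-k/2}\sum_{h=0}^J\bigl(36^d(2/3)^k\bigr)^h\le4e^{6d-k/2}.
\]

Now suppose that \eqref{eq:link} holds for all links.  By induction on $h$, a
box in $\Gamma_h$ is a disjoint union of links, one from each of the levels
$0,\ldots,h$.  Since $\Delta$ is additive,
\[
\max_{B\in\Gamma_J}|\Delta(B)|
\le\frac{\eta}{\sqrt2}\sum_{h\ge0}4^{-h}=\frac{2\sqrt2}{3}\,\eta.
\]
For an arbitrary anchored box $B$, Lemma~\ref{lem:cover} gives
$B^\pm\in\Gamma_J$ with
\[
\Delta(B^-)-\delta\le\Delta(B)\le\Delta(B^+)+\delta,
\qquad\delta=\tfrac14\,36^{-(J+1)}.
\]
The number $6^{-(J+1)}$ is less than $\eta$ and at most $1/6$, so
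$\delta<\eta/24$.  Thus $D_N^*\le(2\sqrt2/3+1/24)\,\eta<\eta$.
\end{proof}

For $u\in(0,1)$, with $L$ and $D$ as in \eqref{eq:LD}, define
\begin{equation}
k_*=2\lceil6d+L+2\rceil.
\label{eq:kstar}
\end{equation}
The independence order in \cite[Theorem~3.2]{Suz26b} is
\begin{equation}
\begin{aligned}
k_0&=\min\bigl\{N,\ 2\lceil(d+1)(1+H\log2)+L\rceil\bigr\},\\
H&=\max\bigl\{12,\ \lceil\tfrac12\log_2(N/D)\rceil+2\bigr\}.
\end{aligned}
\label{eq:k0}
\end{equation}

\begin{corollary}[Suzuki's theorem, with independence order free of $N$]
\label{cor:suzuki}
Let $d,N\ge1$ and $u\in(0,1)$.  If $\bX_1,\ldots,\bX_N$ are $k_*$-wise
independent and uniform on $[0,1)^d$, then with probability at least $u$,
\[
D_N^*\le\sqrt{\frac{k_*}{N}}\le\frac72\sqrt{\frac DN}.
\]
In particular, this holds for $k_0$-wise independent uniform points.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k=k_*$.  The failure probability is at most
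$4e^{-2-L}<1-u$, and $k_*\le12d+2L+6\le12D<\frac{49}{4}D$.  Finally, $H\ge12$
gives $(d+1)(1+H\log2)\ge9(d+1)>6d+2$.  Hence $k_0\ge\min\{N,k_*\}$, and
$k_0$-wise independent points are $k_*$-wise independent.
\end{proof}

Consequently, for every $\varepsilon>0$, any $N\ge k_*\varepsilon^{-2}$ points
that are $k_*$-wise independent and uniform on $[0,1)^d$ have star discrepancy
at most $\varepsilon$ with probability at least $u$.  For fixed $u$ and
$\varepsilon\le1$, this allows $N=O(d\varepsilon^{-2})$ with independence order
$O(d)$.

\section{Realization over a finite field}
\label{sec:field}

The construction and the reduction in this section are those of
\cite[Section~4]{Suz26b}, which rest on Joffe's random polynomials
\cite{Jof74}.  Only the degree changes.  We include the argument for
completeness.

Let $q\ge N$ be a prime power and let $\xi_1,\ldots,\xi_N\in\F_q$ be distinct.
Fix a bijection $\iota:\F_q\to\{0,\ldots,q-1\}$, and let it act on vectors
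coordinatewise.  Draw $\boldsymbol{F}$ uniformly from the polynomials of degree
less than $\ell$ with coefficients in $\F_q^d$, and set
\begin{equation}
\bX_n=\iota(\boldsymbol{F}(\xi_n))/q,\qquad1\le n\le N.
\label{eq:construction}
\end{equation}

\begin{theorem}[Discrepancy of the polynomial construction]
\label{thm:field}
Let $d,N\ge1$, $u\in(0,1)$ and $\ell\ge\min\{N,k_*\}$.  With probability at
least $u$, the points \eqref{eq:construction} satisfy
$D_N^*(\bX_1,\ldots,\bX_N)\le\frac92\sqrt{D/N}$.
\end{theorem}

\begin{proof}
We may assume $N\ge d$, since otherwise the bound exceeds $1$.  By Lagrange
interpolation, evaluation at any $s\le\ell$ of the $\xi_n$ is a surjective
linear map onto $(\F_q^d)^s$.  The $\bX_n$ are therefore $k_*$-wise independent
and uniform on $\{0,1/q,\ldots,(q-1)/q\}^d$.  Take $\boldsymbol{U}_n$ uniform on
$[0,1/q)^d$, independent of one another and of $\boldsymbol{F}$.  Then
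Corollary~\ref{cor:suzuki} applies to the points
$\bX_n'=\bX_n+\boldsymbol{U}_n$.

Given $\bz\in[0,1]^d$, let $z_j'=\lceil qz_j\rceil/q$.  Then
$\bX_n\in[\bzero,\bz)$ exactly when $\bX_n'\in[\bzero,\bz')$, and the volumes of
these two boxes differ by at most $d/q$.  So in every outcome
\[
D_N^*(\bX_1,\ldots,\bX_N)\le D_N^*(\bX_1',\ldots,\bX_N')+d/q.
\]
It remains to note that $d/q\le d/N\le\sqrt{D/N}$.
\end{proof}

\begin{corollary}[Number of random bits]
For $d\ge1$ and $N\ge2$, a total of $(12d+6)\,d\,\lceil\log_2N\rceil$ random
bits suffices to generate $N$ points in $[0,1)^d$ whose star discrepancy is at
most $\frac92\sqrt{(d+3)/N}$ with probability at least $1/2$.
\end{corollary}

\begin{proof}
For $u=1/2$ we have $k_*=12d+6$ and $D<d+3$.  Use Theorem~\ref{thm:field} with
$\ell=k_*$ and $q=2^{\lceil\log_2N\rceil}$.  The polynomial is specified by
$\ell d$ elements of $\F_q$.
\end{proof}

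\section*{Declaration of generative AI use}
The proofs and the text of this note were produced by an AI language model.

\end{document}
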